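# LOSS-ONLY REWEIGHTING IN ONE DIMENSION: A SHORT PROOF OF SLOWDOWN AND CYCLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighting training examples by their current losses can make a well-conditioned problem hard. Anonymous (2027) proves this for two strongly convex quadratics: loss-only weights can slow local convergence by an unbounded factor, and exponential weights create an attracting two-cycle above a critical step size. We give a simpler, self-contained proof of this result at full strength. The slowdown follows from one scalar derivative. Local stability and global attraction of the cycle both follow from **one difference of two squares**, with no multiplier computation, curvature integral, or case analysis. The argument also characterizes the basin of the cycle at every step size for which the cycle exists. Finally, we reprove the companion guarantee for Geometry-Aware Reweighting (GAR). Our simplification there is minor, and we show that the guarantee itself implies the one smoothness inequality that we retain.

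## 1 INTRODUCTION

Several training methods give more weight to examples whose current loss is large. They include tilted risk minimization (Li et al., 2023), distributionally robust reweighting (Kumar et al., 2024), and LinUpper (Sow et al., 2025). In *Loss Alone Is Not Enough*, Anonymous (2027) shows that a broad class of loss-only rules can harm even full-batch gradient descent. We take this negative result, which gives that paper its title, as its main theorem. It has a local part (Theorem 2 there) and a global part (Theorem 3 there).

The original proof classifies the matrices that commute with all permutations and derives a general Jacobian formula. It then proves stability of the cycle by computing a multiplier, and global attraction by a separate argument about concave iterations. This suggests a question: *can one elementary inequality control the cycle both locally and globally?*

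The answer is yes. Our contributions are as follows.

- We obtain the local result directly from a scalar recursion, without the general Jacobian formula (Lemma 1 and Theorem 1).
- We factor the decrease in squared distance to the cycle into two differences of the same sign. This proves stability and global attraction together (Lemma 2 and Theorem 2). It is the main simplification.
- We give a compact proof of the other headline result, the GAR guarantee (Theorem 3). It trims the original argument and does not replace its idea. We also show that its step-size restriction is sharp (Proposition 1).

No proof below invokes a result of Anonymous (2027) or of any other cited work.

### 1.1 Related Work

The instance, GAR, and the three theorems are due to Anonymous (2027). So is the scalar recursion in Lemma 1, which appears in Appendices C.3–C.4 of that paper for a different purpose. Our treatment of small step sizes is the same standard derivative bound used there.

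The closest earlier argument is that of Ma et al. (2022, Section 4.1). They study gradient descent on an even convex function whose second derivative decreases away from zero. They locate the two-cycle using monotonicity of $f'(x)/x$, and show that the distance to it decreases. We take both ideas from them. They prove the decrease by estimating integrals of $f''$ in two cases. Our factorization replaces those estimates, needs no second derivative, and supplies a summable decrement for the passage to the limit. Appendix A compares the proofs step by step and records further sources.

## 2 PROBLEM SETUP

Let $f=\frac1n\sum_{i=1}^n f_i$ have a minimizer $x^\star$, and fix $P\succ0$. Write $\|x\|_P^2=x^\top Px$ and $\|g\|_{P^{-1}}^2=g^\top P^{-1}g$. The reweighted update is

$$x_{t+1}=x_t-\eta P^{-1}G_tw_t, \tag{1}$$

where $\eta>0$, the columns of $G_t$ are the gradients at $x_t$ of the $b$ components in the batch, and $w_t$ lies in the probability simplex $\Delta_b$.

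**The hard instance.** Fix $L,\sigma>0$ and put $z=P^{1/2}(x-x^\star)\in\mathbb R^2$. Every batch consists of the two components

$$f_\pm(x)=\frac L4z_1^2+\frac L2z_2^2\pm\sigma z_2+\frac{\sigma^2}{2L}. \tag{2}$$

The weights are $\Phi(f_+(x),f_-(x))$ for a map $\Phi:\mathbb R^2\to\Delta_2$.

**Assumption 1** (Loss-only weighting)**.** *The map $\Phi$ is differentiable at $0$, commutes with exchanging the two coordinates, and satisfies $\Phi(s+c\mathbf 1)=\Phi(s)$ for all $c\in\mathbb R$.*

Since $f_+(x^\star)=f_-(x^\star)$, using loss gaps in place of losses gives the same weights. The *sensitivity* $\gamma_\Phi$ is defined by

$$D\Phi(0)=\tfrac{\gamma_\Phi}{2}\left(I-\tfrac12\mathbf 1\mathbf 1^\top\right).$$

Lemma 1 shows that this scalar exists. We abbreviate

$$M:=L+\gamma_\Phi\sigma^2,\qquad \rho(\eta):=\max\{|1-\eta L/2|,\ |1-\eta M|\}.$$

Iteration counts refer to $0<\epsilon\le1/2$, and $\Theta(\cdot)$ hides only absolute constants.

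## 3 WHY LOSS-ONLY REWEIGHTING SLOWS DOWN AND CYCLES

### 3.1 One derivative determines the local behavior

With two examples, only the difference of the weights matters. Define

$$\psi(s):=\Phi_1(s,-s)-\Phi_2(s,-s),\qquad \varphi(r):=Lr+\sigma\psi(\sigma r).$$

**Lemma 1** (Scalar reduction)**.** *Under Assumption 1, $\varphi$ is odd, $\gamma_\Phi=\psi'(0)$, and $\varphi'(0)=M$. On (2), the update (1) is*

$$z_1^+=(1-\eta L/2)z_1,\qquad z_2^+=z_2-\eta\varphi(z_2). \tag{3}$$

Near the optimum, the iteration therefore sees the two curvatures $L/2$ and $M$.

**Theorem 1** (Local slowdown and instability; Anonymous, 2027, Theorem 2)**.** *Consider (2) under Assumption 1.*

*(a) If $\gamma_\Phi\ge0$, then at the best step size the linearization at $x^\star$ takes*

$$\Theta\!\left(\Big(1+\frac{\gamma_\Phi\sigma^2}{L}\Big)\log\frac1\epsilon\right) \tag{4}$$

*steps to shrink its slowest eigendirection by a factor $\epsilon$. Uniform weights have $\gamma_\Phi=0$ and take $\Theta(\log(1/\epsilon))$ steps.*

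*(b) If $\gamma_\Phi<0$ and $\sigma^2>L/|\gamma_\Phi|$, then $x^\star$ is locally repelling for all $\eta>0$. That is, the Jacobian has an eigenvalue above one, and for some $\lambda>1$ we have $|z_2^+|\ge\lambda|z_2|$ near $x^\star$.*

### 3.2 One factorization determines the global behavior

For $r>0$, let $q(r):=\varphi(r)/r$. The second coordinate of (3) exchanges $a>0$ with $-a$ exactly when $\eta q(a)=2$. For such an $a$, a difference of two squares gives

$$
\begin{aligned}
(r-a)^2-\big(\eta\varphi(r)-r-a\big)^2
&=\big(\eta\varphi(r)-2a\big)\big(2r-\eta\varphi(r)\big)\\
&=\eta^2r\,\big(\varphi(r)-\varphi(a)\big)\big(q(a)-q(r)\big).
\end{aligned} \tag{5}
$$

If $\varphi$ increases and $q$ decreases, both differences in the last line have the sign of $r-a$. Their product is then positive on both sides of $a$.

**Lemma 2** (Distance to the cycle)**.** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous, odd, and strictly increasing, with $q(r)=\varphi(r)/r$ strictly decreasing on $(0,\infty)$. Suppose $\eta q(a)=2$ for some $a>0$. Along any orbit $y_{t+1}=y_t-\eta\varphi(y_t)$, the distance $\delta_t:=\big||y_t|-a\big|$ is nonincreasing. It tends to zero unless some $y_t$ equals zero.*

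Exponential weights satisfy both monotonicity conditions, which gives the global result.

**Theorem 2** (Global transition; Anonymous, 2027, Theorem 3)**.** *On (2), take $\Phi(s)=\operatorname{softmax}(s/\tau)$ with $\tau>0$. Then $M=L+\sigma^2/\tau$, and $x^\star$ is the only fixed point. Put $\eta_c=2/M$.*

*(a) For $0<\eta<\eta_c$, the update is a global contraction with factor $\rho(\eta)$. At the best step size, shrinking the distance to $x^\star$ by a factor $\epsilon$ takes $\Theta\big((1+\frac{\sigma^2}{L\tau})\log\frac1\epsilon\big)$ steps in the worst case.*

*(b) For $\eta_c<\eta<2/L$, there is exactly one nonzero symmetric two-cycle, and it is locally asymptotically stable. An orbit converges to it if and only if $z_{2,t}\ne0$ for all $t$. If in addition $\eta\ge1/L$, this holds whenever $z_{2,0}\neq0$.*

The "if and only if" clause is not in the original statement. It also shows that the condition $\eta\ge1/L$ in the last sentence is necessary. Indeed, $q$ takes every value in $(L,M)$. So if $\eta_c<\eta<1/L$, some $c>0$ has $\eta q(c)=1$, and $z_{2,0}=c$ gives $z_{2,1}=0$.

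Appendix B contains the complete proofs for this section.

## 4 THE GUARANTEE FOR GEOMETRY-AWARE REWEIGHTING

We return to a general finite sum. The batch indices $i_{t,1},\dots,i_{t,b}$ are now independent and uniform, and $\mathbb E_t$ conditions on the history before they are drawn.

**Assumption 2** (Convexity, smoothness, and variance)**.** *Every $f_i$ is convex and differentiable, and for all $x,y$,*

$$\|\nabla f_i(x)-\nabla f_i(y)\|_{P^{-1}}\le L\|x-y\|_P,\qquad \frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|_{P^{-1}}^2\le\sigma^2 .$$

Let $d_{t,j}=f_{i_{t,j}}(x_t)-f_{i_{t,j}}(x^\star)$, $u=\frac1b\mathbf 1$, and $\bar x_T=\frac1T\sum_{t=0}^{T-1}x_t$. GAR takes $w_t$ in (1) to be a minimizer over $\Delta_b$ of

$$Q_t(w):=-d_t^\top w+\frac\eta2\|G_tw\|_{P^{-1}}^2+\tau\sum_jw_j\log w_j .$$

**Theorem 3** (Uniform bound minus a margin; Anonymous, 2027, Theorem 4)**.** *Under Assumption 2, let $\tau\ge0$ and $0<\eta\le1/(2L)$. Then $\Gamma_t:=Q_t(u)-Q_t(w_t)+\tau\,\mathrm{KL}(w_t\|u)$ is nonnegative, and*

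$$\mathbb E[f(\bar x_T)-f(x^\star)]\le\frac{\|x_0-x^\star\|_P^2}{\eta T}+\frac{\eta\sigma^2}{b}-\frac2T\sum_{t=0}^{T-1}\mathbb E[\Gamma_t]. \tag{6}$$

The original proof passes through a two-point smoothness lemma. We prove only the case that is needed,

$$\|\nabla f(x)\|_{P^{-1}}^2\le2L\big(f(x)-f(x^\star)\big), \tag{7}$$

and we telescope before taking expectations. There is little room to go further, because (6) implies (7), with its sharp constant, for functions with bounded gradient.

**Proposition 1** (The guarantee implies the smoothness inequality)**.** *Fix $L$, $P$, and $\eta>0$. Suppose (6) holds with $\tau=0$ and $T=1$ for every $b$, every $\sigma$, and every instance satisfying Assumption 2. Then*

$$\eta\|\nabla g(x)\|_{P^{-1}}^2\le g(x)-\min g$$

*for all $x$ and every convex $g$ that is $L$-smooth in $\|\cdot\|_P$, has bounded gradient, and attains its minimum. In particular, $\eta\le1/(2L)$.*

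Appendix C proves both statements.

## 5 CONCLUSION

The failure of loss-only reweighting on the hard instance rests on two scalar facts. The derivative $\varphi'(0)$ sets the local rate. Opposite monotonicity of $\varphi(r)$ and $\varphi(r)/r$ drives the iterates to the cycle. The argument depends on the decoupling in (3), and it does not recover the Jacobian formula for general $n$, which the main theorem does not need.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

## A ADDITIONAL DISCUSSION OF RELATED WORK

**Comparison of the proofs.** Table 1 compares our proof with the two earlier arguments that we know. Ma et al. (2022) assume that the curvature tends to zero at infinity, whereas here it tends to $L$. Their argument nevertheless carries over for $\eta<2/L$, so we count it as an earlier proof of attraction.

Table 1: The tool used at each step.

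| Step | Anonymous (2027) | Ma et al. (2022) | This paper |
|---|---|---|---|
| Eigenvalues for general $\Phi$ | Matrices commuting with permutations, then a general Jacobian | Not treated | $\varphi'(0)$ |
| Existence of the cycle | Strict concavity | Monotone ratio | Monotone ratio |
| Local stability | Multiplier involving $2u/\sinh 2u$, then linearized stability | Curvature integrals in two cases | Identity (5) |
| Global attraction | Separate monotone concave iteration, for $\eta\ge1/L$ | Same integrals, with the limit step left implicit | Identity (5) |

**Scalar stability arguments.** Lyapunov functions for scalar recursions are classical (Fisher et al., 1979), and the limit-point step in Lemma 2 is the usual LaSalle argument. Positivity of (5) says that $\eta\varphi(r)-r$ lies between $r$ and its reflection $2a-r$. This is a form of enveloping by a self-inverse map (Cull, 2005). Two-cycles of gradient descent in other settings are studied by Chen & Bruna (2022) and Litman (2026).

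**The stochastic bound.** Comparing GAR with uniform weights is the idea of Anonymous (2027). Pathwise telescoping comes from online gradient descent (Zinkevich, 2003). Inequality (7) and the variance calculation are textbook material (Garrigos & Gower, 2023).

## B PROOFS FOR THE SLOWDOWN AND THE TWO-CYCLE

### B.1 Proof of Lemma 1

*Proof.* Exchanging coordinates shows that $\psi$, and hence $\varphi$, is odd. The weights sum to one and are unchanged by shifts, so

$$\Phi(s)=\tfrac12\mathbf 1+\tfrac12\,\psi\!\left(\tfrac{s_1-s_2}{2}\right)(1,-1)^\top .$$

Differentiating at $0$ gives $D\Phi(0)=\frac{\psi'(0)}2(I-\frac12\mathbf 1\mathbf 1^\top)$. Thus $\gamma_\Phi=\psi'(0)$ and $\varphi'(0)=M$.

On (2) we have $f_+-f_-=2\sigma z_2$, so $w_+-w_-=\psi(\sigma z_2)$. Also $P^{-1/2}\nabla f_\pm=(Lz_1/2,\ Lz_2\pm\sigma)$. Substituting into (1) gives (3). □

### B.2 Proof of Theorem 1

*Proof.* By (3), the origin is fixed and has Jacobian $J=\operatorname{diag}(1-\eta L/2,\,1-\eta M)$, whose norm is $\rho(\eta)$.

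(a) Put $\kappa=2M/L\ge2$. For every $\eta$,

$$\kappa-1=\kappa(1-\eta L/2)-(1-\eta M)\le(\kappa+1)\rho(\eta),$$

with equality at $\eta=2/(L/2+M)$. The best iteration count is therefore $\big\lceil\log(1/\epsilon)\big/\log\frac{\kappa+1}{\kappa-1}\big\rceil$. The denominator equals $\int_{\kappa-1}^{\kappa+1}ds/s$, which lies in $[1/\kappa,4/\kappa]$. This gives (4).

(b) Here $M<0$, so $z_2^+/z_2\to1-\eta M>1$ as $z_2\to0$. Any $\lambda\in(1,1-\eta M)$ works. □

### B.3 Proof of Lemma 2

*Proof.* Let $p(r)$ be the left side of (5). It is continuous on $[0,\infty)$ and vanishes at $0$ and $a$. By (5), it is positive elsewhere. Put $r_t=|y_t|$. Oddness gives $r_{t+1}=|\eta\varphi(r_t)-r_t|$. Since $\big||v|-a\big|\le|v-a|$ for every real $v$,

$$\delta_{t+1}^2\le\delta_t^2-p(r_t).$$

Hence $\delta_t$ is nonincreasing, $(r_t)$ is bounded, and $p(r_t)\to0$.

Suppose every $r_t$ is positive. Then $r_t\not\to0$, since otherwise the nonincreasing sequence $\delta_t$ would approach $a$ from strictly below. So $(r_t)$ has a positive limit point. This point is a zero of $p$, and therefore equals $a$. Thus a subsequence of $\delta_t$ tends to zero, and by monotonicity so does the whole sequence. □

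### B.4 Proof of Theorem 2

*Proof.* For softmax weights, $\psi(s)=\tanh(s/\tau)$. Hence $\varphi(r)=Lr+\sigma\tanh(\sigma r/\tau)$ and $L<\varphi'\le M=L+\sigma^2/\tau$. In particular, $\varphi$ is strictly increasing and vanishes only at zero, so the origin is the only fixed point of (3).

(a) Each coordinate map in (3) has derivative of the form $1-\eta c$ with $c\in[L/2,M]$. The update is therefore $\rho(\eta)$-Lipschitz, and $\rho(\eta)<1$ when $\eta<\eta_c$. Its $t$-th iterate has Jacobian $J^t$ at the origin, so for every $\eta$,

$$\sup_{x_0\ne x^\star}\frac{\|x_t-x^\star\|_P}{\|x_0-x^\star\|_P}=\rho(\eta)^t .$$

The worst-case count thus equals the linearized count in Theorem 1(a).

(b) The ratio $\tanh(s)/s=\int_0^1\operatorname{sech}^2(\theta s)\,d\theta$ decreases strictly from $1$ to $0$ on $(0,\infty)$. So $q$ decreases strictly from $M$ to $L$. Since $L<2/\eta<M$, exactly one $a>0$ satisfies $\eta q(a)=2$. Because $0<1-\eta L/2<1$, the equation $z^+=-z$ forces $z_1=0$. Hence $\{(0,a),(0,-a)\}$ is the only nonzero symmetric two-cycle.

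Apply Lemma 2 to $y_t=z_{2,t}$. The squared distance to the cycle is $z_{1,t}^2+\delta_t^2$. It never increases, so the cycle is stable. If $y_t$ is never zero, this distance tends to zero, and the signs eventually alternate because $y_{t+1}/y_t=1-\eta q(|y_t|)\to-1$. If some $y_t$ is zero, the orbit converges to the origin instead.

Finally, suppose $y_0\ne0$. If $|y_0|<2a$, then $\delta_t\le\delta_0<a$, so $y_t$ is never zero. This proves local attraction. If $\eta\ge1/L$, then $1-\eta q(r)<1-\eta L\le0$ for all $r>0$, so again $y_t$ is never zero. This proves the last claim. □

## C PROOFS FOR GEOMETRY-AWARE REWEIGHTING

Throughout, write

$$e_t=x_t-x^\star,\qquad F_t=f(x_t)-f(x^\star),\qquad A_t(w)=2d_t^\top w-\eta\|G_tw\|_{P^{-1}}^2 .$$

### C.1 Proof of Theorem 3

*Proof.* Minimality of $w_t$ and $\mathrm{KL}\ge0$ give $\Gamma_t\ge0$. Since $\mathrm{KL}(w\|u)=\sum_jw_j\log w_j+\log b$, the entropy terms cancel and

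$$2\Gamma_t=A_t(w_t)-A_t(u). \tag{8}$$

By convexity, $d_t^\top w_t\le\langle G_tw_t,e_t\rangle$. Expanding $\|e_{t+1}\|_P^2$ therefore gives, on every sample path,

$$\eta A_t(w_t)\le\|e_t\|_P^2-\|e_{t+1}\|_P^2,\qquad\text{so}\qquad\sum_{t=0}^{T-1}A_t(w_t)\le\frac{\|e_0\|_P^2}{\eta}. \tag{9}$$

Next, (7) holds because, with $v=P^{-1}\nabla f(x)/L$,

$$f(x)-f(x^\star)\ge f(x)-f(x-v)=\int_0^1\langle\nabla f(x-\theta v),v\rangle\,d\theta\ge\int_0^1(1-\theta)L\|v\|_P^2\,d\theta=\frac{\|\nabla f(x)\|_{P^{-1}}^2}{2L}.$$

Given the history, $G_tu$ averages $b$ independent gradients with mean $\nabla f(x_t)$ and variance at most $\sigma^2$. Using (7) and $2\eta L\le1$,

$$\mathbb E_tA_t(u)\ge2F_t-\eta\|\nabla f(x_t)\|_{P^{-1}}^2-\frac{\eta\sigma^2}b\ge F_t-\frac{\eta\sigma^2}b. \tag{10}$$

Together, (8)–(10) give

$$\sum_{t=0}^{T-1}\mathbb E[F_t+2\Gamma_t]\le\frac{\|e_0\|_P^2}{\eta}+\frac{T\eta\sigma^2}{b}.$$

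Dividing by $T$ and applying Jensen's inequality to $\bar x_T$ proves (6). □

### C.2 Proof of Proposition 1

*Proof.* Let $x^\star$ minimize $g$, fix any $x_0$, and put $v=Pe_0/\eta$. For $n\ge3$, take

$$f_1=\langle v,\cdot\rangle,\qquad f_2=-f_1,\qquad f_3=\dots=f_n=g.$$

Then $f=(1-2/n)g$, and Assumption 2 holds with a finite $\sigma$ that does not depend on $b$.

If the batch contains index $1$, putting all weight on it gives $A_0=\|e_0\|_P^2/\eta$. This value is maximal, because (9) holds for any weights and any $\eta>0$. For $\tau=0$, GAR maximizes $A_0$, so it attains this value.

As $b\to\infty$, index $1$ is drawn with probability tending to one, and $A_0$ is bounded uniformly over batches and weights. Hence

$$\mathbb EA_0(w_0)\to\frac{\|e_0\|_P^2}{\eta},\qquad \mathbb EA_0(u)\to2F_0-\eta\|\nabla f(x_0)\|_{P^{-1}}^2 .$$

By (8), the limit of (6) with $T=1$ reads $\eta\|\nabla f(x_0)\|_{P^{-1}}^2\le F_0$. Letting $n\to\infty$ gives the stated inequality for $g$.

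For the last claim, take the Huber function equal to $\frac L2\|x\|_P^2$ for $\|x\|_P\le1$ and to $L\|x\|_P-\frac L2$ otherwise. On the unit ball it satisfies $\|\nabla g\|_{P^{-1}}^2=2Lg$, which forces $\eta\le1/(2L)$. □
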